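\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ph}{\bm\phi}
\newcommand{\cv}{\bm c}
\newcommand{\uv}{\bm u}
\newcommand{\lv}{\bm l}
\newcommand{\mv}{\bm m}
\newcommand{\nv}{\bm n}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathsf T}

\begin{document}
\title{The Sharp Density Threshold for Scalar Learning Dynamics in Quantum Signal Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deep quantum signal processing circuit trained on a few samples learns each of them through its own nonlinear scalar equation. Wang and Liu proved this for $n$ equally spaced inputs and $M$ random initial phases when $n^{3/2}(1+\log n)\ll\sqrt M$. We determine the exact range of this law. With $w=n/\sqrt M$, the expected distance between the full gradient flow and the scalar flow on a fixed time window is bounded above and below by constant multiples of $\min(w,1)$, for every choice of targets. The scalar law therefore holds if and only if $n=o(\sqrt M)$, and it then describes the outputs for all time. The upper bound also controls the whole tangent kernel matrix, holds on irregular grids, and yields the scalar law for randomly drawn inputs. The proof combines an exact martingale identity for pairs of rotation axes with Young integration along the circuit.
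\end{abstract}
\maketitle

\section{Introduction}

Gradient training is easiest to analyze when the neural tangent kernel stays at its initial value~\cite{Jacot,Chizat}. A model that learns a representation leaves this regime, and its kernel becomes a dynamical variable~\cite{Liu2022}. A solvable theory then needs a closure, that is, a rule expressing the moving kernel through a few quantities such as the outputs. For over-parametrized quantum circuits, limiting equations of this kind were derived by You and collaborators~\cite{You2022,You2023}.

Quantum signal processing (QSP)~\cite{LowChuang}, viewed as a single-qubit data re-uploading model~\cite{Perez}, has a particularly simple closure. Wang and Liu~\cite{WL} proved that, from $M$ uniformly random phases, the outputs at $n$ equally spaced inputs follow independent scalar equations on bounded time windows, provided that
\begin{equation}
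n^{3/2}(1+\log n)/\sqrt M\longrightarrow0 .
\label{eq:old}
\end{equation}
This allows slightly fewer than $M^{1/3}$ samples, and it is the best guarantee known to us. Their simulations indicate that the error depends only on the density $n/\sqrt M$, and they leave open both the necessity of Eq.~\eqref{eq:old} and the case of irregular grids. Later work of Poppel \emph{et al.}~\cite{Poppel} concerns the opposite regime, with as many samples as Fourier coefficients, where random starts are observed to stall.

Two losses separate Eq.~\eqref{eq:old} from the observed behavior. The coupling between two inputs decays like the inverse of their distance, so adding absolute values costs a logarithm. One cannot simply appeal to random signs, because the residuals depend on the same phases as the couplings. In addition, the available bound on the total motion of the phases is of order $\sqrt n$, and a layer-by-layer estimate charges all of this motion to every input.

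We remove both losses and prove a matching lower bound. The closure error is of order $\min(n/\sqrt M,1)$, so the scalar law holds exactly when $n=o(\sqrt M)$.

\section{QSP learning and its scalar closure}

We use the model and notation of Ref.~\cite{WL}. For inputs $x_a=\cos\theta_a$ with $\theta_a\in[0,\pi/2]$ and $M=d+1$ phases, set
\begin{equation}
U_a=e^{i\phi_0Z}\prod_{j=1}^d\left[e^{i\theta_aX}e^{i\phi_jZ}\right],\qquad g_a=\operatorname{Re}\langle0|U_a|0\rangle .
\end{equation}
The initial phases are independent and uniform on $[0,2\pi)$. For targets $f_a\in[-1,1]$, put $e_a=g_a-f_a$ and $L=(2n)^{-1}\sum_ae_a^2$. Training is the gradient flow $\dot\ph=-\nabla L$. Primes denote derivatives in the time $\tau=Mt/(3n)$, so that
\begin{equation}
g_a'=-\frac3M\sum_bK_{ab}e_b,\qquad K_{ab}=\nabla g_a\cdot\nabla g_b .
\label{eq:flow}
\end{equation}
The scalar closure replaces $3K_{ab}/M$ by $\delta_{ab}(1-g_a^2)$. It gives the integrable flow
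\begin{equation}
\bar g_a'=-(1-\bar g_a^2)(\bar g_a-f_a),\qquad\bar g_a(0)=g_a(0).
\label{eq:scalar}
\end{equation}
We measure its accuracy by
\begin{align}
\epsilon_T^2&=\sup_{0\le\tau\le T}\frac1n\sum_a|g_a-\bar g_a|^2,\\
\kappa_T^2&=\sup_{0\le\tau\le T}\frac1n\sum_{a,b}\left|\frac{3K_{ab}}M-\delta_{ab}(1-g_a^2)\right|^2 .
\end{align}
The theorem of Ref.~\cite{WL} concerns $\epsilon_T$ and the terms $a=b$ of $\kappa_T$.

We say that the inputs have \emph{resolution} $N\ge1$ if
\begin{equation}
|\theta_a-\theta_b|\ge\frac1N\ \ (a\ne b),\qquad\frac1{2N}\le\theta_a\le\frac\pi2-\frac1{2N},
\label{eq:resolution}
\end{equation}
and we define their density by $w=N/\sqrt M$. The \emph{regular grid} of Ref.~\cite{WL} is $\theta_a=(a+\frac12)\pi/(2n)$, $0\le a<n$. For this grid we always take $N=n$, so that $w=n/\sqrt M$.

\section{Data geometry near a random initialization}

Each phase $\phi_j$ rotates the circuit at input $a$ about a unit axis $\nv_{aj}$ (End Matter). All corrections to the closure are carried by the symmetric \emph{interaction matrix} with $3\times3$ blocks
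\begin{equation}
B^J_{ab}=\sum_{j\in J}\left(\nv_{aj}\nv_{bj}^\T-\tfrac13\delta_{ab}I\right).
\label{eq:B}
\end{equation}
Here $J$ is an interval of layers, and we write $B$ when $J$ is the whole circuit. The residuals are bounded, so the relevant norm is $\|B\|_{\infty\to s}$, the largest $s$-mean over inputs of $B\uv$ among vectors with all $|\uv_b|\le1$.

Two estimates describe this matrix. At initialization, for every interval $J$ and every $2\le s<\infty$,
\begin{equation}
\left(\EE\|B^J\|_{\infty\to s}^s\right)^{1/s}\le C_sN\sqrt{|J|}.
\label{eq:initial}
\end{equation}
No logarithm appears. Moreover, there is a random variable $\Lambda$, with each moment bounded by an absolute constant, such that \emph{every} displacement $\bm\xi\in\mathbb R^M$ of the initial phases obeys
\begin{equation}
\begin{gathered}
\|B(\ph+\bm\xi)-B(\ph)\|_{\infty\to2}\le C\Lambda^{7/5}N\sqrt M\,\zeta^{2/5},\\
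\zeta=(1+w)M|\bm\xi|^2/n .
\end{gathered}
\label{eq:stability}
\end{equation}
Both estimates hold at all densities. They are proved in Secs.~\ref{sec:initial} and \ref{sec:stability} of the Supplemental Material.

\section{Provable representation learning at low density}

\paragraph{Closure theorem.---}
Let the inputs have resolution $N$, with $w=N/\sqrt M\le1$. There is a random variable $\Xi$, depending only on the inputs and the initial phases, such that $\EE\Xi^s\le C_s$ for every $s<\infty$ and
\begin{equation}
\epsilon_T\le\Xi\,e^{5T}w,\qquad\kappa_T\le\Xi\,(1+T)^{2/5}w ,
\label{eq:upper}
\end{equation}
simultaneously for all $T\ge0$ and all targets in $[-1,1]^n$. The constant $C_s$ depends only on $s$.

We outline the argument; the full proof is in Secs.~\ref{sec:initial}--\ref{sec:closure}. (i)~An exact identity, Eq.~\eqref{eq:layer}, writes each coupling as a martingale plus a boundary term. This is a decomposition of Gordin type~\cite{Gordin}, which Ref.~\cite{WL} uses for the blocks $a=b$. (ii)~We group the pairs of inputs by distance. The quadratic variation of each group is again built from sums like Eq.~\eqref{eq:B}, and these are small for most pairs. The martingale inequality of Pisier and Xu~\cite{PX} then makes the sum over distances converge geometrically, which gives Eq.~\eqref{eq:initial}. (iii)~The same estimate shows that a displacement of given Euclidean length cannot rotate many inputs strongly. For a typical input, the induced rotation is regular enough along the circuit to be integrated against $B^J$ in the sense of Young~\cite{Young}, which gives Eq.~\eqref{eq:stability}. The comparison of ordered products with sums that enters here goes back to Lyons~\cite{Lyons}; versions appear for nonlinear Fourier transforms~\cite{OSTTW,OeS} and for residual networks~\cite{BFT}. (iv)~The loss identity gives $\zeta\le6(1+w)\tau$. We conclude with Gr\"onwall's inequality, as in Ref.~\cite{WL}.

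Equation~\eqref{eq:stability} does not depend on how the displacement arose. It can therefore be applied to well-separated subsets of a data set that also contains close pairs.

\paragraph{Random inputs.---}
Let the angles $\theta_a$ be drawn independently from a probability density bounded by $P$, independently of the phases. If $n\le\sqrt M$, then for all targets
\begin{equation}
\EE\,\epsilon_T^2\le C_{T,P}\,\bigl(n/\sqrt M\bigr)^{1/2}.
\label{eq:random}
\end{equation}
This includes inputs $x_a$ drawn uniformly from $[0,1]$.

\section{Failure of the closure at higher density}

The bound on $\epsilon_T$ has the optimal order in $w$, and no fixed choice of targets improves it.

\paragraph{Converse theorem.---}
There are an absolute constant $M_0$ and, for each $T>0$, a constant $c_T>0$ with the following property. On the regular grid with $n\ge2$ and $M\ge M_0$, for all deterministic targets,
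\begin{equation}
\PP\bigl(\epsilon_T\ge c_T\min(w,1)\bigr)\ge c_T .
\label{eq:lower}
\end{equation}
Together with Eq.~\eqref{eq:upper} and $\epsilon_T\le2$, this shows that $\EE\epsilon_T$ lies between two positive, $T$-dependent multiples of $\min(w,1)$.

The proof, in Sec.~\ref{sec:converse}, uses a different mechanism in each regime. At small $w$, neighboring inputs exert fluctuating forces of order $w$ on each other, and the last layers of the circuit prevent these forces from cancelling. When $w$ is bounded below, an exact transfer matrix shows that the neighbors speed up the descent on average. In both cases, Eq.~\eqref{eq:stability} makes the force last long enough to move the outputs.

\paragraph{Density threshold.---}
On the regular grid, let $M\to\infty$ with any sequence of sample sizes $n$ and deterministic targets. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $n/\sqrt M\to0$;
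\item[(b)] $\epsilon_T\to0$ in probability for some $T>0$;
\item[(c)] $\epsilon_\infty=\sup_T\epsilon_T\to0$ in probability.
\end{enumerate}
When they hold, the final loss $L(\infty)$ also tends to zero in probability.

\section{Discussion and outlook}

The mean kernel of QSP has angular correlation length of order $M^{-1/2}$~\cite{WL}. Our theorems show that this length also governs the nonlinear dynamics of individual realizations. Regularly spaced samples are learned independently exactly when their spacing is much larger than it. The proved range of the scalar law thus grows from about $M^{1/3}$ samples to $o(M^{1/2})$, and it cannot grow further.

Several questions remain. The converse is proved only on the regular grid, and we do not claim that the exponent in Eq.~\eqref{eq:random} or the dependence on $T$ in Eq.~\eqref{eq:upper} is optimal. At fixed $w>0$ we rule out the scalar law, but we do not construct the coupled continuum closure asked for in Ref.~\cite{WL}. Equation~\eqref{eq:stability} is an a priori estimate valid in that regime.

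\section*{End Matter}

\paragraph*{Frame representation.---}
This paragraph and the next recall identities of Ref.~\cite{WL}. Write $U_a=g_aI+i\cv_a\cdot\bm\sigma$, so that $g_a^2+|\cv_a|^2=1$. Let $U_{a,\le j}$ be the part of $U_a$ that ends with $e^{i\phi_jZ}$, and let $\mathcal R(U)\in SO(3)$ represent conjugation by $U$. Denote the columns of the frame at layer $j$ by
\begin{equation}
O_{aj}=\mathcal R(U_{a,\le j})=(\lv_{aj},\mv_{aj},\nv_{aj}).
\end{equation}
Then $\partial_{\phi_j}U_a=i(\nv_{aj}\cdot\bm\sigma)U_a$ and $\partial_{\phi_j}g_a=-\nv_{aj}\cdot\cv_a$. Hence
\begin{equation}
\frac{3K_{ab}}M-\delta_{ab}(1-g_a^2)=\frac3M\cv_a^\T B_{ab}\cv_b .
\label{eq:dictionary}
\end{equation}

\paragraph*{Dynamics.---}
With $\uv_b=e_b\cv_b$, so that $|\uv_b|\le2$, Eq.~\eqref{eq:flow} becomes
\begin{equation}
g_a'=F_a(g_a)+\rho_a,\qquad\rho_a=-\frac3M\,\cv_a\cdot(B\uv)_a ,
\label{eq:driving}
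\end{equation}
where $F_a(g)=-(1-g^2)(g-f_a)$ is $4$-Lipschitz on $[-1,1]$. Both $g_a$ and $\bar g_a$ stay in this interval. Since $L'=-(M/3n)|\ph'|^2$ and $L(0)\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\ph(\tau)-\ph(0)|^2\le6n\tau/M .
\label{eq:budget}
\end{equation}

\paragraph*{Layer identity.---}
Put $q_a=\cos2\theta_a$ and $\bar q_a=\sin2\theta_a$. In passing from layer $j$ to $j+1$, the signal gate acts on the frame by
\begin{equation}
(\lv,\mv,\nv)\mapsto(\lv,\;q_a\mv-\bar q_a\nv,\;q_a\nv+\bar q_a\mv),
\label{eq:step}
\end{equation}
and the phase gate then turns the first two vectors about the third. For two inputs, possibly equal, define $\vartheta_\pm=\theta_a\pm\theta_b$ and
\begin{equation}
G^\pm_j=\nv_{aj}\nv_{bj}^\T\mp(\lv_{aj}\lv_{bj}^\T+\mv_{aj}\mv_{bj}^\T).
\end{equation}
The phase gate turns both frames by the same angle, so it leaves $G^\pm$ unchanged. We define $G^\pm_{d+1}$ by one further application of Eq.~\eqref{eq:step}. Omitting the index $j$ on the vectors, substitution of Eq.~\eqref{eq:step} gives
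\begin{align*}
G^\pm_{j+1}-G^\pm_j={}&-2\sin^2\vartheta_\pm\,(\nv_a\nv_b^\T\mp\mv_a\mv_b^\T)\\
&+\sin2\vartheta_\pm\,(\mv_a\nv_b^\T\pm\nv_a\mv_b^\T).
\end{align*}
Whenever $\sin\vartheta_\pm\ne0$, it follows that
\begin{equation}
\begin{aligned}
\nv_a\nv_b^\T\mp\mv_a\mv_b^\T={}&\cot\vartheta_\pm\,(\mv_a\nv_b^\T\pm\nv_a\mv_b^\T)\\
&-\frac{G^\pm_{j+1}-G^\pm_j}{2\sin^2\vartheta_\pm}.
\end{aligned}
\label{eq:layer}
\end{equation}
At initialization, condition on $\phi_0,\dots,\phi_{j-1}$. This fixes every $\nv_{aj}$, while $\mv_{aj}$ is uniform on the circle orthogonal to it. The first term on the right of Eq.~\eqref{eq:layer} is therefore a martingale difference. The second term telescopes.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
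\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\makeatletter\renewcommand{\p@subsection}{}\makeatother

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\section*{Conventions}

The letters $C$ and $c$ denote positive constants that depend only on their subscripts and may change between lines. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. For a random variable, $[Y]_s=(\EE|Y|^s)^{1/s}$; for a random $3\times3$ matrix we use the Frobenius norm inside the bracket. For families $\bm v=(\bm v_a)$ of scalars or three-vectors indexed by the inputs, all norms are normalized:
\begin{equation}
\|\bm v\|_p=\Bigl(\frac1n\sum_a|\bm v_a|^p\Bigr)^{1/p},\qquad
\langle\bm v,\uv\rangle=\frac1n\sum_a\bm v_a\cdot\uv_a,\qquad
\|A\|_{p\to s}=\sup_{\|\uv\|_p\le1}\|A\uv\|_s .
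\end{equation}
Thus $\|\bm v\|_p$ increases with $p$. A symmetric matrix obeys $\|A\|_{p\to s}=\|A\|_{s'\to p'}$, where $p'$ and $s'$ are the conjugate exponents. Unless stated otherwise, the inputs have resolution $N$ and $w=N/\sqrt M$ is arbitrary.

Apart from textbook inequalities, we use one external result, the case $p=4$ of Theorem~2.1 of Ref.~\cite{PX}. If $(D_j)$ is a finite martingale difference sequence of bounded real symmetric matrices of any size, then
\begin{equation}
\EE\Bigl\|\Bigl(\sum_jD_j\Bigr)^2\Bigr\|_\F^2\le C\,\EE\Bigl\|\sum_jD_j^2\Bigr\|_\F^2 ,
\label{eq:PX}
\end{equation}
with an absolute constant $C$.

\section{Interactions at initialization}\label{sec:initial}

In this section the phases are independent and uniform, $J$ is an interval of $\ell\ge1$ layers, and $2\le s<\infty$. Set $h_0=\max(1/N,\ell^{-1/2})$. For $H\in\{1/N,2/N,4/N,\dots\}$, let $B^{J,\ge H}$ retain only the blocks of $B^J$ with $|\theta_a-\theta_b|\ge H$.

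\paragraph{Proposition 1.---}
We have
\begin{equation}
\bigl[\|B^J\|_{\infty\to s}\bigr]_s\le C_sN\sqrt\ell,\qquad
\bigl[\|B^{J,\ge H}\|_{\infty\to s}\bigr]_s\le C_sN\sqrt\ell\,(h_0/H)^{1/(4s)}\quad\text{for }H\ge h_0 .
\label{eq:prop1}
\end{equation}

\subsection{Single blocks}

Let $a\ne b$ and $\alpha=|\theta_a-\theta_b|$. Since $\sin^2\vartheta_+-\sin^2\vartheta_-=\bar q_a\bar q_b\ge0$, we have $\sin\vartheta_+\ge|\sin\vartheta_-|\ge2\alpha/\pi$. Take half the sum of the two identities in Eq.~\eqref{eq:layer} and sum over $J$. This gives
\begin{equation}
B^J_{ab}=\sum_{j\in J}D_{j,ab}+\Phi_{ab},\qquad
D_{j,ab}=\gamma_{ab}\,\mv_{aj}\nv_{bj}^\T+\gamma_{ba}\,\nv_{aj}\mv_{bj}^\T,\qquad
\|\Phi_{ab}\|_\F\le\frac C{\alpha^2},
\label{eq:decomposition}
\end{equation}
where $\gamma_{ab}=\frac12[\cot(\theta_a+\theta_b)+\cot(\theta_a-\theta_b)]$. The $D_{j,ab}$ are martingale differences with $D_{j,ba}=D_{j,ab}^\T$. Because $\mv_{aj}\perp\nv_{aj}$,
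\begin{equation}
\|D_{j,ab}\|_\F^2=\gamma_{ab}^2+\gamma_{ba}^2=\tfrac12(\cot^2\vartheta_++\cot^2\vartheta_-)\le C/\alpha^2 .
\label{eq:increment}
\end{equation}
The Azuma--Hoeffding inequality, applied to each entry, gives $[\sum_jD_{j,ab}]_s\le C_s\sqrt\ell/\alpha$. Half the difference of the two identities gives a decomposition of $\sum_j\mv_{aj}\mv_{bj}^\T$ with the same upper bounds. Both sums also have norm at most $\ell$, and $\alpha^{-2}\le\sqrt\ell/\alpha$ whenever $\sqrt\ell/\alpha\le\ell$. Hence
\begin{equation}
\Bigl[\sum_{j\in J}\nv_{aj}\nv_{bj}^\T\Bigr]_s+\Bigl[\sum_{j\in J}\mv_{aj}\mv_{bj}^\T\Bigr]_s\le C_s\min\Bigl(\ell,\frac{\sqrt\ell}{|\theta_a-\theta_b|}\Bigr).
\label{eq:entry}
\end{equation}
This also holds for $a=b$, with the minimum read as $\ell$.

For a diagonal block, $\lv\lv^\T+\mv\mv^\T+\nv\nv^\T=I$ implies
\begin{equation*}
\nv\nv^\T-\tfrac13I=\tfrac23(\nv\nv^\T-\mv\mv^\T)+\tfrac13(\mv\mv^\T-\lv\lv^\T).
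\end{equation*}
The last term is a bounded martingale difference. The first is given by Eq.~\eqref{eq:layer} with the upper sign and $\vartheta_+=2\theta_a$. The same argument and Eq.~\eqref{eq:resolution} yield
\begin{equation}
[B^J_{aa}]_s\le C_s\sqrt\ell/\sin2\theta_a\le C_sN\sqrt\ell .
\label{eq:diagonal}
\end{equation}

\subsection{Bands of inputs}

For $h\in\{1/N,2/N,4/N,\dots\}$, the \emph{band} $h$ is the set of pairs with $h\le|\theta_a-\theta_b|<2h$. Each input has at most $5Nh$ partners in it. For any block matrix $A$,
\begin{equation}
\bigl[\|A\|_{\infty\to s}\bigr]_s\le\max_a\sum_b[A_{ab}]_s .
\label{eq:rows}
\end{equation}

\paragraph{Near bands.---}
By Eqs.~\eqref{eq:diagonal} and \eqref{eq:rows}, the diagonal blocks contribute at most $C_sN\sqrt\ell$. By Eq.~\eqref{eq:entry}, the band $h$ contributes at most $C_sN\sqrt\ell\min(1,h\sqrt\ell)$. A band with $h<h_0$ has $h\sqrt\ell<1$, so these bands contribute $C_sN\sqrt\ell$ in total.

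\paragraph{Far bands.---}
Fix $h\ge h_0$. The boundary terms $\Phi_{ab}$ of this band contribute at most $CN/h\le CN\sqrt\ell\,h_0/h$. Let $D_j$ be the symmetric matrix with blocks $D_{j,ab}$ in the band and zero elsewhere, and put $\mathcal M=\sum_{j\in J}D_j$. The mixed terms in $D_j^2$ vanish because $\mv_{bj}\perp\nv_{bj}$. Therefore
\begin{equation}
\Bigl(\sum_{j\in J}D_j^2\Bigr)_{aa'}=\Bigl(\sum_b\gamma_{ab}\gamma_{a'b}\Bigr)\sum_{j\in J}\mv_{aj}\mv_{a'j}^\T+\Bigl(\sum_b\gamma_{ba}\gamma_{ba'}\Bigr)\sum_{j\in J}\nv_{aj}\nv_{a'j}^\T ,
\end{equation}
where $b$ runs over the common partners of $a$ and $a'$. The two coefficients are deterministic and at most $CN/h$ in absolute value. The two sums over layers are those of Eq.~\eqref{eq:entry}. Splitting at distance $h_0$, and using $Nh_0\ge1$ and $\ell h_0^2\ge1$, we find
\begin{equation*}
\sum_{a'}\min\Bigl(\ell^2,\frac\ell{|\theta_a-\theta_{a'}|^2}\Bigr)\le3Nh_0\ell^2+\frac{CN\ell}{h_0}\le CNh_0\ell^2 .
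\end{equation*}
Equation~\eqref{eq:PX} now gives $\EE\|\mathcal M^2\|_\F^2\le Cn\,N^3\ell^2h_0/h^2$.

Each block row of $\mathcal M^2$ has at most $9Nh$ nonzero blocks. For $\|\uv\|_\infty\le1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\|\mathcal M\uv\|_2^2=\langle\uv,\mathcal M^2\uv\rangle\le\frac1n\sum_{a,a'}\|(\mathcal M^2)_{aa'}\|_\F\le\Bigl(\frac{9Nh}n\Bigr)^{1/2}\|\mathcal M^2\|_\F .
\end{equation*}
Consequently,
\begin{equation}
\bigl[\|\mathcal M\|_{\infty\to2}\bigr]_4\le CN\sqrt\ell\,(h_0/h)^{1/4}.
\label{eq:gain}
\end{equation}

\paragraph{Higher means.---}
The row sums $Y_a=\sum_b\|\mathcal M_{ab}\|_\F$ obey $[Y_a]_{2s-2}\le C_sNh\cdot\sqrt\ell/h=C_sN\sqrt\ell$. For $\|\uv\|_\infty\le1$,
\begin{equation*}
\|\mathcal M\uv\|_s^s\le\frac1n\sum_a|(\mathcal M\uv)_a|\,Y_a^{s-1}\le\|\mathcal M\|_{\infty\to2}\Bigl(\frac1n\sum_aY_a^{2s-2}\Bigr)^{1/2}.
\end{equation*}
Taking expectations and using Cauchy--Schwarz with Eq.~\eqref{eq:gain}, we obtain $[\|\mathcal M\|_{\infty\to s}]_s\le C_sN\sqrt\ell\,(h_0/h)^{1/(4s)}$. The far bands thus form a geometric series. This proves both parts of Proposition~1.

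\section{Stability under displacement of the phases}\label{sec:stability}

Let $k_*=\lceil\log_2M\rceil$. For $0\le k\le k_*$, let $\mathcal D_k$ be the partition of $\{0,\dots,2^{k_*}-1\}$ into $\nu_k=2^{k_*-k}$ intervals of length $2^k$. Indices $j\ge M$ are omitted from all sums and products. Unless an argument is displayed, axes and interaction matrices are evaluated at the initial phases $\ph$. Define
\begin{equation}
\Lambda=1+\max_{k}\max_{J\in\mathcal D_k}\frac{\nu_k^{4/9}\|B^J\|_{\infty\to18}}{N\sqrt M}.
\end{equation}
Since $2^k\le2M/\nu_k$, Proposition~1 gives $\EE(\Lambda-1)^s\le C_s\sum_k\nu_k^{1-s/18}\le C_s$ for $s>18$. Thus all moments of $\Lambda$ are bounded. The rest of this section is deterministic.

Fix $p=9/4$ and $p'=9/5$, and note that $1/p+1/18=1/2$. By symmetry, $\|B^J\|_{18/17\to1}=\|B^J\|_{\infty\to18}$. Riesz--Thorin interpolation between $(\infty,18)$ and $(18/17,1)$, with parameter $8/17$, gives the pair $(p,2)$. Working with real three-vectors costs only an absolute constant. Hence
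\begin{equation}
\|B^J\|_{\infty\to18}+\|B^J\|_{p\to2}\le C\Lambda N\sqrt M\,\nu_k^{-4/9},\qquad J\in\mathcal D_k .
\label{eq:regularity}
\end{equation}

\paragraph{Proposition 2.---}
For every $\bm\xi\in\mathbb R^M$, let $\zeta=(1+w)M|\bm\xi|^2/n$ and $\delta_a=\|U_a(\ph+\bm\xi)-U_a(\ph)\|_\op$. Then
\begin{equation}
\|B(\ph+\bm\xi)-B(\ph)\|_{\infty\to2}\le C\Lambda^{7/5}N\sqrt M\,\zeta^{2/5},\qquad\|\delta\|_p\le C(\Lambda\zeta)^{2/5}.
\label{eq:prop2}
\end{equation}

\subsection{Proof, step 1: linearized rotations}

With products ordered from left to right by increasing $j$, put
\begin{equation}
\bm y_a^J=\sum_{j\in J}\xi_j\nv_{aj},\qquad Q_a^J=\prod_{j\in J}e^{i\xi_j\nv_{aj}\cdot\bm\sigma},\qquad\delta_a^J=\|Q_a^J-I\|_\op\le2 .
\end{equation}
The relation $U_{a,\le j}e^{i\xi_jZ}=e^{i\xi_j\nv_{aj}\cdot\bm\sigma}U_{a,\le j}$ and induction on $j$ give $U_{a,\le j}(\ph+\bm\xi)=Q_a^{[0,j]}U_{a,\le j}(\ph)$. The last factor of $Q_a^{[0,j]}$ fixes $\nv_{aj}$, so
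\begin{equation}
\nv_{aj}(\ph+\bm\xi)=R_{aj}\nv_{aj},\qquad R_{aj}=\mathcal R\bigl(Q_a^{[0,j)}\bigr),\qquad\delta_a=\delta_a^{[0,M)} .
\label{eq:rotation}
\end{equation}

For $J\in\mathcal D_k$ and $\|\bm v\|_p\le1$, Eq.~\eqref{eq:regularity} and $N\sqrt M=wM$ give
\begin{equation*}
\frac1n\sum_{j\in J}\Bigl(\sum_a\bm v_a\cdot\nv_{aj}\Bigr)^2\le\frac{2^k}3\|\bm v\|_2^2+\langle\bm v,B^J\bm v\rangle\le C\Lambda(1+w)M\nu_k^{-4/9}.
\end{equation*}
Apply Cauchy--Schwarz in $j$ to $\langle\bm v,\bm y^J\rangle$ and maximize over $\bm v$. We obtain
\begin{equation*}
\|\bm y^J\|_{p'}^2\le C\Lambda(1+w)\frac Mn\,\nu_k^{-4/9}\sum_{j\in J}\xi_j^2 .
\end{equation*}
The sum of the right side over $J\in\mathcal D_k$ is $C\Lambda\zeta\nu_k^{-4/9}$. H\"older's inequality then yields
\begin{equation}
\sum_{J\in\mathcal D_k}\|\bm y^J\|_{p'}^{p'}\le\nu_k^{1/10}\bigl(C\Lambda\zeta\nu_k^{-4/9}\bigr)^{9/10}\le C(\Lambda\zeta)^{9/10}\nu_k^{-3/10}.
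\label{eq:linear}
\end{equation}

\subsection{Proof, step 2: from sums to ordered products}

We need a dyadic form of the comparison between products and sums in Refs.~\cite{Lyons,OSTTW}, and we prove it directly. For each input, whose index we omit, and each $J_0\in\mathcal D_k$,
\begin{equation}
\delta^{J_0}\le C\varepsilon,\qquad\text{where}\qquad\varepsilon^{p'}=\sum_{r=0}^k2^{(k-r)/5}\sum_{J\in\mathcal D_r,\,J\subseteq J_0}|\bm y^J|^{p'} .
\label{eq:product}
\end{equation}
Since $\delta^{J_0}\le2$, we may assume that $\varepsilon$ is below a small absolute constant. Let $\chi_r$ and $\psi_r$ be the Euclidean norms of the lists $(|\bm y^J|)$ and $(\delta^J)$, taken over $J\in\mathcal D_r$ with $J\subseteq J_0$. Because $p'\le2$, we have $\chi_r\le t_r:=\varepsilon2^{-(k-r)/9}$.

Set $\Delta^J=Q^J-I-i\bm y^J\cdot\bm\sigma$. For a single layer, $\|\Delta^J\|_\op\le|\bm y^J|^2/2$. If $J$ has left and right halves $J_1$ and $J_2$, then
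\begin{equation*}
\Delta^J=\Delta^{J_1}+\Delta^{J_2}+(Q^{J_1}-I)(Q^{J_2}-I).
\end{equation*}
The sum of $\|\Delta^J\|_\op$ over the intervals of level $r$ in $J_0$ is therefore at most $\frac12\chi_0^2+\frac12\sum_{r'<r}\psi_{r'}^2$. As $\delta^J\le|\bm y^J|+\|\Delta^J\|_\op$, it follows that
\begin{equation*}
\psi_r\le\chi_r+\tfrac12\chi_0^2+\tfrac12\sum_{r'<r}\psi_{r'}^2 .
\end{equation*}
If $\psi_{r'}\le2t_{r'}$ for all $r'<r$, the right side is at most $t_r+Ct_r^2\le2t_r$. By induction, $\delta^{J_0}=\psi_k\le2\varepsilon$, which proves Eq.~\eqref{eq:product}.

Raise Eq.~\eqref{eq:product} to the power $p'$, average over the inputs, and sum over $J_0$. Using $\delta_a^J\le2$, Eq.~\eqref{eq:linear}, and $\nu_r=2^{k-r}\nu_k$, we get
\begin{equation*}
\sum_{J\in\mathcal D_k}\|\delta^J\|_p^p\le C\sum_{J\in\mathcal D_k}\|\delta^J\|_{p'}^{p'}\le C(\Lambda\zeta)^{9/10}\sum_{r\le k}2^{(k-r)/5}\nu_r^{-3/10}\le C(\Lambda\zeta)^{9/10}\nu_k^{-3/10}.
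\end{equation*}
A further application of H\"older's inequality gives
\begin{equation}
\sum_{J\in\mathcal D_k}\|\delta^J\|_p\le C(\Lambda\zeta)^{2/5}\nu_k^{5/9-2/15}=C(\Lambda\zeta)^{2/5}\nu_k^{19/45}.
\label{eq:shear}
\end{equation}
The case $k=k_*$ is the second claim of Proposition~2.

\subsection{Proof, step 3: summation over scales}

Let $R_j$ be the block-diagonal orthogonal matrix with blocks $R_{aj}$. It preserves every norm $\|\cdot\|_s$. Put $R^J=R_{\min J}$ and
\begin{equation}
\Sigma_k=\sum_{J\in\mathcal D_k}R^JB^J(R^J)^\T .
\end{equation}
By Eq.~\eqref{eq:rotation}, $\Sigma_0=B(\ph+\bm\xi)$ and $\Sigma_{k_*}=B(\ph)$. Summing over the left and right halves $J_1,J_2$ of the intervals in $\mathcal D_{k+1}$, we have
\begin{equation}
\Sigma_k-\Sigma_{k+1}=\sum_{(J_1,J_2)}\Bigl[(R^{J_2}-R^{J_1})B^{J_2}(R^{J_2})^\T+R^{J_1}B^{J_2}(R^{J_2}-R^{J_1})^\T\Bigr].
\end{equation}
Block $a$ of $R^{J_2}-R^{J_1}$ has operator norm $\|\mathcal R(Q_a^{J_1})-I\|_\op\le2\delta_a^{J_1}$. Since $1/p+1/18=1/2$, the first term in the bracket has $\infty\to2$ norm at most $2\|\delta^{J_1}\|_p\|B^{J_2}\|_{\infty\to18}$. The second has norm at most $2\|\delta^{J_1}\|_p\|B^{J_2}\|_{p\to2}$. Equations~\eqref{eq:regularity} and \eqref{eq:shear} give
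\begin{equation}
\|\Sigma_k-\Sigma_{k+1}\|_{\infty\to2}\le C\Lambda N\sqrt M(\Lambda\zeta)^{2/5}\nu_k^{19/45-4/9}=C\Lambda^{7/5}N\sqrt M\,\zeta^{2/5}\nu_k^{-1/45}.
\end{equation}
The sum over $k$ is geometric. This completes the proof of Proposition~2.

\section{Closure theorem and its extensions}\label{sec:closure}

\subsection{Proof of the closure theorem}

By Eq.~\eqref{eq:budget}, the displacement $\bm\xi=\ph(\tau)-\ph(0)$ has $\zeta\le6(1+w)\tau$, whatever the targets. For $w\le1$, Eq.~\eqref{eq:regularity} and Proposition~2 imply
\begin{equation}
M^{-1}\|B(\ph(\tau))\|_{\infty\to2}\le C\Lambda^{7/5}(1+\tau)^{2/5}w .
\label{eq:along}
\end{equation}
By Eq.~\eqref{eq:driving}, $\|\rho(\tau)\|_2$ is at most six times the left side. Gr\"onwall's inequality gives, for each input,
\begin{equation}
\sup_{\tau\le T}|g_a(\tau)-\bar g_a(\tau)|\le e^{4T}\int_0^T|\rho_a(\tau)|\,d\tau .
\label{eq:gronwall}
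\end{equation}
Thus $\epsilon_T\le C\Lambda^{7/5}T(1+T)^{2/5}e^{4T}w\le C\Lambda^{7/5}e^{5T}w$.

For the kernel, take $\bm v_b=\pm\cv_b$ with independent auxiliary signs. The average of $\|B\bm v\|_2^2$ over the signs is $n^{-1}\sum_{a,b}|B_{ab}\cv_b|^2$, so this sum is at most $\|B\|_{\infty\to2}^2$. Equations~\eqref{eq:dictionary} and \eqref{eq:along} now bound $\kappa_T$. This proves Eq.~\eqref{eq:upper} with $\Xi=C\Lambda^{7/5}$.

\subsection{Joint Haar approximation}

The next estimate is needed for infinite times and for the converse. Let $J$ be an interval of $\ell$ layers, and let $V_a$ be the product of the gates of these layers at input $a$, at initialization. Regard $SU(2)$ as the unit sphere in $\mathbb R^4$.

\paragraph{Lemma.---}
For $k$ distinct inputs and every polynomial $\mathcal P$ of degree at most $D$ on $SU(2)^k$,
\begin{equation}
\Bigl|\EE\mathcal P\bigl((V_a)_a\bigr)-\int\mathcal P\,d\mathrm{Haar}\Bigr|\le C_{k,D}\,\frac N{\sqrt\ell}\,\sup|\mathcal P| .
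\label{eq:haar}
\end{equation}

\paragraph{Proof.---}
We use the generator form of Stein's method~\cite{Barbour}. Let $\mathcal L_{a\mu}$ be the derivative along $V_a\mapsto e^{it\sigma_\mu}V_a$. Let $\hat\nv_{aj}$ and $\hat B_{ab}$ be the axes and interaction blocks of the subcircuit $V$. The axes differ from $\nv_{aj}$ by a rotation that does not depend on $j$. Hence $\EE\|\hat B_{ab}\|_\F=\EE\|B^J_{ab}\|_\F\le CN\sqrt\ell$ for all $a,b$, by Eqs.~\eqref{eq:entry} and \eqref{eq:diagonal}.

For a polynomial $\Psi$, we have $\partial_{\phi_j}\Psi=\sum_{b,\mu'}(\hat\nv_{bj})_{\mu'}\mathcal L_{b\mu'}\Psi$. The axis $\hat\nv_{aj}$ does not depend on $\phi_j$, so periodicity gives $\EE[(\hat\nv_{aj})_\mu\partial_{\phi_j}\Psi]=0$. Summing over $j\in J$,
\begin{equation*}
\frac\ell3\,\EE\mathcal L_{a\mu}\Psi=-\sum_{b,\mu'}\EE\bigl[(\hat B_{ab})_{\mu\mu'}\mathcal L_{b\mu'}\Psi\bigr],
\qquad\text{so}\qquad
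|\EE\mathcal L_{a\mu}\Psi|\le\frac{CkN}{\sqrt\ell}\max_{b,\mu'}\sup|\mathcal L_{b\mu'}\Psi| .
\end{equation*}
Each $\mathcal L_{a\mu}$ preserves the finite-dimensional space of polynomials of degree at most $D$. The Laplacian $\sum_{a,\mu}\mathcal L_{a\mu}^2$ is invertible on the subspace with Haar mean zero. Thus $\mathcal P-\int\mathcal P=\sum_{a,\mu}\mathcal L_{a\mu}\Psi_{a\mu}$, where the polynomials $\Psi_{a\mu}$ have derivatives bounded by $C_{k,D}\sup|\mathcal P|$. Equation~\eqref{eq:haar} follows.

\subsection{Infinite time}\label{sec:infinite}

We show that $\EE\epsilon_\infty\to0$ as $w\to0$, uniformly over targets and over inputs of resolution $N$. Both $\|g-f\|_2=\sqrt{2L}$ and $\|\bar g-f\|_2$ are nonincreasing. For $\tau\ge T$, this gives $\|g(\tau)-\bar g(\tau)\|_2\le\|g(T)-f\|_2+\|\bar g(T)-f\|_2$. Therefore
\begin{equation}
\max\bigl(\epsilon_\infty,\sqrt{2L(\infty)}\bigr)\le\epsilon_T+2\|\bar g(T)-f\|_2 .
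\label{eq:tail}
\end{equation}
Fix an integer $D\ge1$, and put $\eta=1/(2D)$ and $T=2/\eta^2$. Suppose that $|g_a(0)|\le1-\eta$. The scalar trajectory moves monotonically toward $f_a$. While $|\bar g_a-f_a|>\eta$, it satisfies $|\bar g_a|\le1-\eta$ and has speed at least $\eta^2$. Hence $|\bar g_a(T)-f_a|\le\eta$.

Let $\mu_D$ be the Haar mean of $g^{2D}$, which tends to zero as $D\to\infty$. Since $(1-\eta)^{-2D}\le4$, Markov's inequality and Eq.~\eqref{eq:haar} give $\PP(|g_a(0)|>1-\eta)\le4\mu_D+C_Dw$. The right side of Eq.~\eqref{eq:tail} thus has expectation at most
\begin{equation*}
Ce^{5T}w+2\bigl(\eta^2+16\mu_D+C_Dw\bigr)^{1/2}.
\end{equation*}
Let $w\to0$ and then $D\to\infty$. This proves the claim, and also that $L(\infty)\to0$ in probability.

\subsection{Random inputs}

We prove Eq.~\eqref{eq:random}. Put $v=(n/\sqrt M)^{1/2}\le1$ and $N=n/v$, so that $n/N=N/\sqrt M=v$. Let $k_a$ be the number of other inputs at angular distance less than $1/N$ from input $a$. Then $\PP(k_a\ge k)\le(2Pv)^k/k!$. Let $\mathcal G=\{a:k_a=0\}$. Outside an event of probability at most $C_Pv$, we have $|\mathcal G|\ge n/2$, and no angle lies within $1/(2N)$ of $0$ or $\pi/2$. The exceptional event contributes at most $C_Pv$ to $\EE\epsilon_T^2$, and we discard it.

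Assign to each input in turn the smallest color $k\ge0$ not yet used within distance less than $1/N$ of it. Input $a$ receives a color at most $k_a$, so the color classes $\mathcal C_k$ obey
\begin{equation}
\EE\sum_k\bigl(|\mathcal C_k|/n\bigr)^{1/2}\le\sum_k\bigl[(2Pv)^k/k!\bigr]^{1/2}\le C_P .
\label{eq:colors}
\end{equation}
Condition on the inputs. Each set $\mathcal G\cup\mathcal C_k$ has resolution $N$, density $v$, and between $n/2$ and $n$ elements. Apply Eq.~\eqref{eq:regularity} and Proposition~2 to this set, with its own variable $\Lambda_k$, and with the displacement produced by training on all the data. Equation~\eqref{eq:budget} gives $\zeta\le24T$. For $\tau\le T$, the restriction of $B(\ph(\tau))$ to this set therefore has $\infty\to2$ norm at most $C_T\Lambda_k^{7/5}Mv$. By symmetry, so is its $2\to1$ norm. Splitting $\uv$ in Eq.~\eqref{eq:driving} according to color gives
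\begin{equation*}
\frac1n\sum_{a\in\mathcal G}|\rho_a(\tau)|\le C_T\,v\sum_k\Lambda_k^{7/5}\bigl(|\mathcal C_k|/n\bigr)^{1/2}.
\end{equation*}
The conditional moments of $\Lambda_k$ are bounded, so Eq.~\eqref{eq:colors} bounds the expectation of the right side by $C_{T,P}v$. Finally, Eq.~\eqref{eq:gronwall} and $|g_a-\bar g_a|\le2$ give
\begin{equation*}
\epsilon_T^2\le\frac{4(n-|\mathcal G|)}n+2e^{4T}\int_0^T\frac1n\sum_{a\in\mathcal G}|\rho_a(\tau)|\,d\tau .
\end{equation*}
The first term has expectation at most $8Pv$. This proves Eq.~\eqref{eq:random}.

\section{Converse theorem and density threshold}\label{sec:converse}

In this section the inputs form the regular grid, $N=n\ge2$, and the targets are deterministic. The main estimate is
\begin{equation}
\EE\|\rho(0)\|_2\ge c\,w\qquad\text{for all }M\ge M_0 .
\label{eq:force}
\end{equation}
Step~1 derives a lower bound on $\EE\epsilon_T$ from it. Steps~2 and 3 prove it for $w\le w_0$ and for $w\ge w_0$, where $w_0$ is an absolute constant fixed in step~2.

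\subsection{Proof, step 1: reduction to the initial force}

Let $\delta_a=\|U_a(\tau)-U_a(0)\|_\op$, which equals the Euclidean distance between the two points $(g_a,\cv_a)$. Then $|\cv_a(\tau)-\cv_a(0)|\le\delta_a$ and $|\uv_a(\tau)-\uv_a(0)|\le3\delta_a$. Changing $B$, $\uv$, and $\cv$ one at a time in Eq.~\eqref{eq:driving}, we obtain
\begin{align*}
\|\rho(\tau)-\rho(0)\|_2&\le\frac CM\Bigl[\|B(\ph(\tau))-B\|_{\infty\to2}+\bigl(\|B\|_{p\to2}+\|B\|_{\infty\to18}\bigr)\|\delta\|_p\Bigr]\\
&\le C\Lambda^{7/5}w\,[(1+w)\tau]^{2/5},
\end{align*}
by Proposition~2 and Eqs.~\eqref{eq:regularity} and \eqref{eq:budget}. Integrating the difference of Eqs.~\eqref{eq:driving} and \eqref{eq:scalar} gives, for $\tau\le\min(T,1)$,
\begin{equation*}
\tau\|\rho(0)\|_2\le(1+4\tau)\epsilon_T+\int_0^\tau\|\rho(t)-\rho(0)\|_2\,dt .
\end{equation*}
Take $\tau=\tau_0/(1+w)$ with $\tau_0\le\min(T,1)$. Equation~\eqref{eq:force} implies
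\begin{equation}
5\,\EE\epsilon_T\ge\frac{\tau_0w}{1+w}\bigl(c-C\tau_0^{2/5}\bigr)\ge c_T\min(w,1),
\label{eq:mean-lower}
\end{equation}
once $\tau_0$ is fixed small enough.

\subsection{Proof, step 2: fluctuating force at low density}

All quantities in steps~2 and 3 are evaluated at initialization. Assume $w\le1/4$. Let $J_2$ consist of the last $\lceil wM\rceil$ layers and $J_1$ of the others. Then $wM\le|J_2|\le2wM$ and $|J_1|\ge M/2\ge n^2$. For a power of two $A\ge2$, define
\begin{equation}
\tilde\rho_a=-\frac3M\sum_{b:\,|\theta_a-\theta_b|<A/n}e_b\,\cv_a^\T B^{J_1}_{ab}\cv_b .
\end{equation}
The omitted parts of $B$ are $B^{J_2}$ and $B^{J_1,\ge A/n}$. Proposition~1 with $s=2$ gives
\begin{equation}
\bigl[\|\rho-\tilde\rho\|_2\bigr]_2\le Cw\bigl(\sqrt w+A^{-1/8}\bigr).
\label{eq:truncation}
\end{equation}

Condition on the phases in $J_1$. Then $B^{J_1}$ is fixed, and each $U_b$ is a fixed unitary times the product $V_b$ over $J_2$. The quantity $\tilde\rho_a^2$ is a polynomial of degree at most six in at most $2A+1$ of the $V_b$. Its supremum is at most $C_AM^{-2}\sum_b\|B^{J_1}_{ab}\|_\F^2$, with $b$ restricted as above, and this bound has expectation at most $C_Aw^2$. By Eq.~\eqref{eq:haar}, replacing these $U_b$ by independent Haar unitaries changes $\EE\tilde\rho_a^2$ by at most $C_Aw^{5/2}$.

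Make this replacement, and let $b$ be a grid neighbor of $a$. As a function of $U_b$ alone, $\tilde\rho_a$ is a constant plus $(g_b-f_b)\,\bm v\cdot\cv_b$, where $\bm v=-(3/M)(B^{J_1}_{ab})^\T\cv_a$. For a uniform point $z$ of the three-sphere, $\EE z_1^2=1/4$ and $\EE z_1^2z_2^2=1/24$. The variable part therefore has mean zero and variance $|\bm v|^2(1/24+f_b^2/4)$. Averaging $|\bm v|^2$ over $U_a$, and returning to the true law, we conclude that
\begin{equation}
\EE\tilde\rho_a^2\ge\frac3{32M^2}\,\EE\|B^{J_1}_{ab}\|_\F^2-C_Aw^{5/2}.
\end{equation}
Martingale differences are orthogonal. Equations~\eqref{eq:decomposition} and \eqref{eq:increment} thus give, for $n\ge2$ and small $w$,
\begin{equation*}
[B^{J_1}_{ab}]_2\ge\sqrt{|J_1|/2}\,\cot\frac\pi{2n}-Cn^2\ge c\,n\sqrt M .
\end{equation*}
Hence $\EE\|\tilde\rho\|_2^2\ge cw^2-C_Aw^{5/2}$, with $c$ independent of $A$. Choose first $A$ large and then $w_0$ small. By Eq.~\eqref{eq:truncation}, $\EE\|\rho\|_2^2\ge cw^2$ for all $w\le w_0$. Equation~\eqref{eq:regularity} gives $\EE\|\rho\|_2^4\le Cw^4$. The inequality $\EE Y^2\le(\EE Y)^{2/3}(\EE Y^4)^{1/3}$ for $Y\ge0$ now proves Eq.~\eqref{eq:force} for $w\le w_0$.

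\subsection{Proof, step 3: mean force at higher density}

Assume $w\ge w_0$, and fix an input with $\theta_a\in[\pi/6,\pi/3]$. The shift $\phi_0\mapsto\phi_0+\pi$ reverses the sign of every output and preserves $K$. Hence $\EE[g_aK_{ab}]=0$, and the targets drop out of the off-diagonal terms of $\EE[g_a\rho_a]$. The first bound in Eq.~\eqref{eq:diagonal} controls the diagonal term, so
\begin{equation}
-\EE[g_a\rho_a]\ge\frac3M\sum_{b\ne a}\EE[g_ag_bK_{ab}]-\frac C{\sqrt M}.
\label{eq:mean-force}
\end{equation}

\paragraph{Transfer matrix.---}
We evaluate the expectation by the charge-matching method of Ref.~\cite{WL}. Since $\tr\mathcal R(U_a)=4g_a^2-1$,
\begin{equation*}
g_ag_bK_{ab}=\tfrac1{64}\,\nabla\tr\mathcal R(U_a)\cdot\nabla\tr\mathcal R(U_b).
\end{equation*}
Use the basis $(\hat{\bm e}_x\mp i\hat{\bm e}_y)/\sqrt2$, $\hat{\bm e}_z$, in which $\mathcal R(e^{i\phi Z})$ is diagonal with entries $e^{2i\mu\phi}$, $\mu=\pm1,0$. With $\mathcal W_a=\mathcal R(e^{i\theta_aX})$,
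\begin{equation*}
\tr\mathcal R(U_a)=\sum_{\bm\mu\in\{0,\pm1\}^M,\ \mu_0=\mu_d}e^{2i\bm\mu\cdot\ph}\prod_{j=1}^d(\mathcal W_a)_{\mu_{j-1}\mu_j}.
\end{equation*}
Let $\mathcal T_{\mu\mu'}=(\mathcal W_a)_{\mu\mu'}\overline{(\mathcal W_b)_{\mu\mu'}}$. In the order $(+,0,-)$, Eq.~\eqref{eq:step} gives
\begin{equation}
\mathcal T=\begin{pmatrix}t_+&t_0&t_-\\t_0&q_aq_b&t_0\\t_-&t_0&t_+\end{pmatrix},\qquad t_\pm=\frac{(1\pm q_a)(1\pm q_b)}4,\qquad t_0=\frac{\bar q_a\bar q_b}2 .
\end{equation}
Put $\Pi=\operatorname{diag}(1,0,1)$. By Parseval's identity, the $j$th term of the scalar product of the gradients has expectation $4\tr(\mathcal T^j\Pi\mathcal T^{d-j})=8(\mathcal T^d)_{++}$. Therefore
\begin{equation}
\EE[g_ag_bK_{ab}]=\frac M8\,(\mathcal T^d)_{++}.
\label{eq:exact}
\end{equation}

\paragraph{Spectrum.---}
The matrix $\mathcal T$ is real and symmetric, so $(\mathcal T^d)_{++}$ is a convex combination of the $d$th powers of its eigenvalues. Recall that $|q_a|\le1/2$. The vector $(1,0,-1)$ has eigenvalue $(q_a+q_b)/2\ge-3/4$. On its orthogonal complement, $\mathcal T$ has diagonal entries $y=q_aq_b\ge-1/2$ and $(1+y)/2$, and off-diagonal entry $\bar q_a\bar q_b/\sqrt2$. Since $\bar q_a^2\bar q_b^2\le(1+y)^2$, this block plus $\frac34I$ has a positive diagonal and determinant at least $5y/8+7/16>0$. All eigenvalues are thus at least $-3/4$, and
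\begin{equation}
(\mathcal T^d)_{++}\ge-(3/4)^d\qquad\text{for every }b .
\label{eq:all-pairs}
\end{equation}

Let $\alpha=|\theta_a-\theta_b|$. The Rayleigh quotient of $(1,1,1)$ is $1-\frac43\sin^2\alpha$, which bounds the top eigenvalue from below. At $\alpha=0$ the eigenvalues are $1$, $q_a$, and $(3q_a^2-1)/2$. The top one is simple and has the unit eigenvector $(1,1,1)/\sqrt3$. By continuity, and compactness of the range of $\theta_a$, its weight in $(\mathcal T^d)_{++}$ is at least $1/4$ for all $\alpha$ below an absolute constant $\alpha_0\le\pi/12$. Hence
\begin{equation}
(\mathcal T^d)_{++}\ge\tfrac14\bigl(1-\tfrac43\alpha^2\bigr)^d-(3/4)^d\qquad\text{for }\alpha\le\alpha_0 .
\label{eq:near-pairs}
\end{equation}

\paragraph{Summation.---}
The inputs $b=a+1,\dots,a+\lfloor w/w_0\rfloor$ satisfy $\alpha\le\pi/(2w_0\sqrt M)$. For large $M$ they belong to the grid and have $\alpha\le\alpha_0$. There are at least $w/(2w_0)$ of them, and for each the first term of Eq.~\eqref{eq:near-pairs} exceeds a positive constant that depends only on $w_0$. Equations~\eqref{eq:mean-force}--\eqref{eq:near-pairs} and $n=w\sqrt M$ give
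\begin{equation*}
-\EE[g_a\rho_a]\ge cw-w\sqrt M\,(3/4)^d-C/\sqrt M\ge cw/2
\end{equation*}
for $M\ge M_0$. Since $n\ge w_0\sqrt M$, we may enlarge $M_0$ so that at least $n/4$ inputs lie in $[\pi/6,\pi/3]$. Then $\EE\|\rho\|_2\ge n^{-1}\sum_a\EE|g_a\rho_a|\ge cw/8$. This completes the proof of Eq.~\eqref{eq:force}.

\subsection{Proof, step 4: conclusion}

The closure theorem and $\epsilon_T\le2$ give $\EE\epsilon_T^2\le C_T\min(w,1)^2$. Combined with Eq.~\eqref{eq:mean-lower}, the Paley--Zygmund inequality yields Eq.~\eqref{eq:lower}.

For the density threshold, Sec.~\ref{sec:infinite} shows that (a) implies (c) and that the final loss vanishes. Statement (c) contains (b). If (a) fails, then $w$ is bounded below along a subsequence, on which $n\ge2$ and $M\ge M_0$ eventually. Equation~\eqref{eq:lower} then excludes (b) for every $T>0$.

\end{document}
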